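# A Short Proof of the Identification Theorem for Distributionally Robust Multi-source Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a target population has no labels, one may choose the predictor with the largest worst-case explained variance over mixtures of labeled sources. Wang, Bühlmann and Guo identified this predictor as a weighted average of the source regression functions, with weights given by a quadratic program. We give a self-contained proof of their theorem in three displayed formulas. The main step adds a multiple of the optimal mixture to an arbitrary mixture. The quadratic terms cancel and leave a nonnegative affine function, whose slope is exactly the reward difference to be bounded. The proof needs no exchange of maximum and minimum, projection theorem or differentiation. It covers singular Gram matrices and every convex set of weights, and it gives uniqueness with a quadratic margin.

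## 1. Introduction

A predictor fitted on several labeled populations may have to be used on a new population where only covariates are recorded. Such data do not determine the new regression function, so it is natural to ask for good performance over a range of candidates. Wang, Bühlmann and Guo [11] take these candidates to be mixtures of the sources.

Formally, there are $L$ sources. Source $l$ has a conditional law $\mathbf P^{(l)}_{Y|X}$ for an outcome $Y\in\mathbb R$ given covariates $X\in\mathbb R^p$, with mean

$$
f^{(l)}(x)=\mathbb E_{\mathbf P^{(l)}}[Y\mid X=x]. \tag{1.1}
$$

The target covariates have law $\mathbf Q_X$. The main theorem of [11], numbered 2.1 there and here, says that the robust predictor is the admissible average of $f^{(1)},\dots,f^{(L)}$ with the smallest norm in $L^2(\mathbf Q_X)$.

### 1.1. Our results and contribution

The proof in [11, Appendix C.1] provisionally exchanges a maximum and a minimum, and solves the inner problem by a perturbation and a limit. It then justifies the exchange by a second perturbation, a second limit and two matching bounds. It takes about two dozen displayed formulas. We replace it by one completed square and one identity.

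- We prove the full theorem without using any outside result from convex analysis or game theory. Appendix A.1 is the entire proof.
- The same lines show that the optimizer is unique, and that any other predictor loses at least its squared distance from the optimizer.
- The identity also handles the squared error, for which [11] invokes Sion's minimax theorem (Section 2.3).

The contribution is a simpler derivation, and the underlying geometry is classical. Section 2.2 compares our proof with both the original and the textbook projection argument.

### 1.2. Related works

*Maximin effects.* For linear models with a nonsingular covariate Gram matrix, the minimum-norm characterization is Theorem 1 of Meinshausen and Bühlmann [9]. It underlies magging [3]. Guo [6, Proposition 1] adapts their argument to covariate shift, by a change of coordinates and an exchange of maximum and minimum. The version for general function classes and constrained weights is due to [11].

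*Projections and saddle points.* The minimum-norm point $g$ of a convex set $K$ in a Hilbert space satisfies the projection inequality $\langle u-g,g\rangle\ge0$ for all $u\in K$ [8, Section 3.12]. Grünwald and Dawid [5] relate inequalities of this kind to saddle points for general losses. We quote neither result in the proof. Like [11], we use the standard device of testing every competing predictor against one least favorable mixture.

*Copositive matrices.* We borrow an idea from copositive programming. If $v$ is the minimum of $q^\top\Gamma q$ on the simplex, then $A=\Gamma-v\mathbf 1\mathbf 1^\top$ defines a quadratic form that is nonnegative on the nonnegative orthant [2]. At a zero $u$ of such a form in the orthant, $Au$ has nonnegative entries [1, 7]. Our identity (A.2) is the calculation behind this fact, carried out on the cone of admissible weights and expressed through the reward.

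### 1.3. Notations

Let $[L]=\{1,\dots,L\}$, and let $\Delta^L$ be the probability simplex in $\mathbb R^L$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbf Q_X)$. Functions that agree $\mathbf Q_X$-almost everywhere are identified. Put

$$
f_q=\sum_{l=1}^L q_lf^{(l)},\qquad \Gamma_{k,l}=\langle f^{(k)},f^{(l)}\rangle,\qquad\text{so that}\qquad q^\top\Gamma q=\|f_q\|^2 .
$$

As the definition of $\Gamma$ requires, each $f^{(l)}$ is square integrable.

## 2. The Robust Prediction Model: Definition and Identification

### 2.1. The Worst-case Reward

For $q\in\Delta^L$, let $\mathbf T_q$ have covariate law $\mathbf Q_X$ and conditional law $\sum_l q_l\mathbf P^{(l)}_{Y|X}$. Its regression function is $f_q$. Given a nonempty set $\mathcal H\subseteq\Delta^L$, the reward and worst-case reward of a measurable predictor $f$ are

$$
R_q(f)=\mathbb E_{\mathbf T_q}\big[Y^2-(Y-f(X))^2\big],\qquad W(f)=\inf_{q\in\mathcal H}R_q(f). \tag{2.1}
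$$

The expectation is taken first over $Y$ given $X$, which agrees with the joint expectation whenever that exists. With this convention no further moment condition is needed, and a predictor with $\|f\|=\infty$ has reward $-\infty$.

For a class $\mathcal F$ of measurable functions, the robust prediction model of [11] is

$$
f^*_{\mathcal H}=\operatorname*{arg\,max}_{f\in\mathcal F}W(f). \tag{2.2}
$$

### 2.2. Identification of the Robust Model

**Theorem 2.1.** *Let $\mathcal F$ be convex and contain $f^{(1)},\dots,f^{(L)}$, and let $\mathcal H\subseteq\Delta^L$ be nonempty and convex. Then (2.2) has the unique solution*

$$
f^*_{\mathcal H}=\sum_{l=1}^L q^*_lf^{(l)}\qquad\text{for any}\qquad q^*\in\operatorname*{arg\,min}_{q\in\mathcal H}q^\top\Gamma q. \tag{2.3}
$$

*Moreover, $W(f^*_{\mathcal H})=\|f^*_{\mathcal H}\|^2$, and*

$$
W(f)\le W(f^*_{\mathcal H})-\|f-f^*_{\mathcal H}\|^2\qquad\text{for all } f\in\mathcal F. \tag{2.4}
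$$

*If the minimum in (2.3) is not attained, the same conclusions hold with $q^*$ a minimizer over the closure of $\mathcal H$.*

Formula (2.3) is Theorem 2.1 of [11]. The matrix $\Gamma$ may be singular, in which case all minimizing weights give the same function. The proof uses only conditional means, so it also covers the larger uncertainty class of [11, Section 2.4].

The idea is as follows. Write $g=f_{q^*}$, and pool one part of any admissible mixture with $s$ parts of the mixture $q^*$. Minimality says that $\|f_q+sg\|^2$ is at least $(1+s)^2\|g\|^2$. These two quadratics in $s$ have the same leading coefficient, so their difference is affine. Its slope is $R_q(g)-R_{q^*}(g)$. Hence no admissible mixture is worse for $g$ than $q^*$, and under $q^*$ no predictor beats the regression function $g$.

The shortest other route we know is to quote the projection inequality and complete a square. That citation contains the difficulty, because the theorem gives the inequality back at once. Indeed, let $\mathcal F$ be the span of the source models, let $g$ maximize $W$, and put $m=\inf_{q\in\mathcal H}\langle f_q,g\rangle$. Over $a>0$, the function $W(ag)=2am-a^2\|g\|^2$ is maximal at $a=1$, so $m=\|g\|^2$. Table 1 therefore counts that route with the usual proof of the inequality included.

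| Step | Proof in [11] | Projection route | Appendix A.1 |
|---|:-:|:-:|:-:|
| Exchanging maximum and minimum | yes | no | no |
| Solving an inner problem over $\mathcal F$ by variation | yes | no | no |
| Difference quotients with a limit $t\downarrow0$ | two | one | none |
| Converting an inner-product inequality into a reward bound | yes | yes | no |

*Table 1. Steps in three self-contained proofs of Theorem 2.1.*

Most of the original proof disappears. The saving over the projection route is small: after rescaling, the substitution $t=1/(1+s)$ turns its expansion into (A.2). What the new parameter gains is that there is no second-order remainder to remove, and the required reward bound is read off as a coefficient.

### 2.3. Extensions to Other Loss Functions

The other criteria in [11] differ from the reward by a constant for each source, a viewpoint also used by Freni et al. [4]. The cancellation survives such constants.

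**Proposition 2.1.** *Let $\mathcal F$ and $\mathcal H$ be as in Theorem 2.1, and let $c\in\mathbb R^L$. Let $q^c$ minimize $\Phi(q)=q^\top\Gamma q-c^\top q$ over the closure of $\mathcal H$. Then $f_{q^c}$ is the unique maximizer over $\mathcal F$ of $\inf_{q\in\mathcal H}\{R_q(f)-c^\top q\}$.*

Let $e_l$ be the $l$-th vertex of $\Delta^L$. Three choices of $c$ recover further results of [11].

- *Squared error.* Take $c_l=\mathbb E_{\mathbf T_{e_l}}[Y^2]$, assumed finite. Then $c^\top q-R_q(f)$ is the mean squared error under $\mathbf T_q$. This gives [11, Proposition 2.1].
- *Reward against a benchmark $h\in L^2(\mathbf Q_X)$.* Take $c_l=R_{e_l}(h)$. Then $c^\top q=R_q(h)$ and $\Phi(q)=\|f_q-h\|^2$. This gives [11, Theorem A.1].
- *Regret with $\mathcal H=\Delta^L$.* Take $c_l=\Gamma_{l,l}$. The regret $\|f_q-f\|^2$ and the quantity $c^\top q-R_q(f)$ are convex in $q$ and agree at the vertices, so they have the same maximum. This gives [11, Corollary 2.2(a)]; see also [10, 12].

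## References

[1] Baumert, L. D. (1966). Extreme copositive quadratic forms. *Pacific J. Math.* **19** 197–204.

[2] Bomze, I. M., Dür, M., de Klerk, E., Roos, C., Quist, A. J. and Terlaky, T. (2000). On copositive programming and standard quadratic optimization problems. *J. Global Optim.* **18** 301–320.

[3] Bühlmann, P. and Meinshausen, N. (2016). Magging: maximin aggregation for inhomogeneous large-scale data. *Proc. IEEE* **104** 126–135.

[4] Freni, F., Fries, A., Kühne, L., Reichstein, M. and Peters, J. (2025). Maximum risk minimization with random forests. arXiv:2512.10445.

[5] Grünwald, P. D. and Dawid, A. P. (2004). Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Ann. Statist.* **32** 1367–1433.

[6] Guo, Z. (2020). Statistical inference for maximin effects: identifying stable associations across multiple studies. arXiv:2011.07568.

[7] Hildebrand, R. (2014). Minimal zeros of copositive matrices. arXiv:1401.0134.

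[8] Luenberger, D. G. (1969). *Optimization by Vector Space Methods.* Wiley, New York.

[9] Meinshausen, N. and Bühlmann, P. (2015). Maximin effects in inhomogeneous large-scale data. *Ann. Statist.* **43** 1801–1830.

[10] Mo, W., Tang, W., Xue, S., Liu, Y. and Zhu, J. (2024). Minimax regret learning for data with heterogeneous subgroups. arXiv:2405.01709.

[11] Wang, Z., Bühlmann, P. and Guo, Z. (2023). Distributionally robust learning for multi-source unsupervised domain adaptation. arXiv:2309.02211.

[12] Zhang, Y., Huang, M. and Imai, K. (2024). Minimax regret estimation for generalizing heterogeneous treatment effects with multisite data. arXiv:2412.11136.

## Appendix A. Proofs

### A.1. Proof of Theorem 2.1

Since $\mathbb E_{\mathbf T_q}[Y\mid X]=f_q(X)$,

$$
R_q(f)=\mathbb E_{\mathbf Q_X}\big[2f_qf-f^2\big]=\|f_q\|^2-\|f-f_q\|^2. \tag{A.1}
$$

Put $g=f_{q^*}$ and $v=\|g\|^2$. Convexity of $\mathcal F$ gives $g\in\mathcal F$. For $q\in\mathcal H$ and $s\ge0$, the weight $(q+sq^*)/(1+s)$ lies in $\mathcal H$, so minimality of $q^*$ gives

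$$
0\le\|f_q+sg\|^2-(1+s)^2v=\big(\|f_q\|^2-v\big)+s\big(R_q(g)-v\big). \tag{A.2}
$$

An affine function that is nonnegative on $[0,\infty)$ has nonnegative slope. Thus $R_q(g)\ge v$ for every $q\in\mathcal H$, that is, $W(g)\ge v$. By (A.1), every $f\in\mathcal F$ therefore satisfies

$$
W(f)\le R_{q^*}(f)=v-\|f-g\|^2\le W(g)-\|f-g\|^2. \tag{A.3}
$$

Taking $f=g$ shows that $W(g)=v$. So (2.4) holds, and $g$ is the unique maximizer.

If the minimum in (2.3) is not attained, replace $\mathcal H$ by its closure, which is compact and convex. This leaves $W$ unchanged, because by (A.1) the map $q\mapsto R_q(f)$ is continuous or identically $-\infty$. ∎

### A.2. Proof of Proposition 2.1

As above, we may assume that $\mathcal H$ is closed. Put $g=f_{q^c}\in\mathcal F$ and $v=\Phi(q^c)$, so that $\|g\|^2=v+c^\top q^c$. For $q\in\mathcal H$ and $s\ge0$, the value of $\Phi$ at $(q+sq^c)/(1+s)$ is at least $v$. Multiplying by $(1+s)^2$ gives

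$$
\begin{aligned}
0&\le\|f_q+sg\|^2-(1+s)\big(c^\top q+s\,c^\top q^c\big)-(1+s)^2v\\
&=\big(\Phi(q)-v\big)+s\big(R_q(g)-c^\top q-v\big).
\end{aligned}
$$

The slope is nonnegative, so the criterion is at least $v$ at $g$. At any $f\in\mathcal F$, it is at most $R_{q^c}(f)-c^\top q^c=v-\|f-g\|^2$, by (A.1). Hence $g$ is the unique maximizer. ∎
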